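\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LA}{L^{\mathrm{AEDS}}}
\newcommand{\LC}{L^{\mathrm{AC}}}
\newcommand{\LD}{L^{\mathrm{D}}}
\newcommand{\LF}{L^{\mathrm{FS}}}
\allowdisplaybreaks

\begin{document}

\title{Asymmetric Encoding-Decoding Schemes Dominate Finite-Precision Arithmetic Codes and Bounded-Delay Codes for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymmetric encoding-decoding scheme (AEDS) of Yamamoto and Iwata is a table-driven lossless code whose encoder and decoder run in opposite directions. We prove that, for every i.i.d.~source on a finite alphabet, some AEDS with at most $N$ states has an average code length no larger than that of any arithmetic code whose normalized range is an integer in $[N,2N)$. Hence $2^{k-1}$ states match every code with $k$-bit decoding delay, however many code trees it uses, and two states match the optimal binary AIFV code. Neither $N$ nor $2^{k-1}$ can be reduced. For some uniform sources the gain is exponential in $k$: the AEDS has redundancy at most $4^{-k}$, while every code with $k$-bit delay has redundancy $\Omega(2^{-4k/3})$. We also extend Gallager's bound to $N$ states. For sequences of sources whose self-information becomes uniform modulo one, we determine the limiting redundancy of the optimal $N$-state AEDS exactly for every $N$.
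\end{abstract}

\begin{IEEEkeywords}
AEDS, ANS, AIFV code, arithmetic code, decoding delay, redundancy.
\end{IEEEkeywords}

\section{Introduction}
The Huffman code \cite{Huffman} can lose up to one bit per symbol because its codeword lengths are integers. Three kinds of codes recover this loss. The arithmetic code \cite{Rissanen,Pasco} subdivides an interval whose width is kept to finite precision. The AIFV (almost instantaneous fixed-to-variable length) code and its extensions \cite{YTH,HYH,SKM} switch among code trees and let the decoder look a few bits ahead. The ANS (asymmetric numeral systems) \cite{Duda} encodes the data in the order opposite to decoding.

Yamamoto and Iwata \cite{YI} isolated the last principle in the asymmetric encoding-decoding scheme (AEDS), which contains the tabled ANS (tANS). They gave AEDSs with 2 and 5 states that beat the Huffman code when the root of the Huffman tree is sufficiently unbalanced. They also gave an $O(1/N)$ redundancy bound for $N$ states, and asked for the optimal AEDS with a given $N$. Related bounds for the tANS are found in \cite{YD,Kosolobov,SDB}. A tANS needs at least one state per source symbol, so those bounds do not cover a small $N$ and a large alphabet.

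For codes with delay, Hashimoto and Iwata proved that the Huffman code is optimal for a delay of one bit \cite{HI1} and that the binary AIFV code is optimal for two bits \cite{HI2}. To our knowledge, no comparison of the three kinds of codes is known that holds for each source with no error term. In this paper we prove one. For every i.i.d.~source and $N=2^{k-1}$, the optimal average code lengths satisfy
\begin{align}
\text{AEDS with $N$ states}\ \le\ \text{arithmetic code with $N$ ranges}\ \le\ \text{code with $k$-bit delay}, \label{eq-main}
\end{align}
and the first inequality holds for every $N$. The two competitors may use unbounded memory, whereas the AEDS remembers only one of $N$ states. The AEDS is obtained by stopping Huffman's algorithm when $N$ trees remain, at a fixed point where the weights of the trees reproduce the state probabilities.

Section II defines the three classes. In Section III, we construct the AEDS, state \eqref{eq-main} precisely, and extend it to Markov sources with positive transition probabilities. In Section IV, we derive an $N$-state form of Gallager's bound \cite{Gallager} that does not involve the alphabet size, and we give uniform sources on which the AEDS is far better than each competitor. In Section V, we find the exact limiting redundancy of the optimal $N$-state AEDS for large alphabets with equidistributed self-information. This shows that the numbers of states in \eqref{eq-main} are the least possible. The proofs of the theorems and lemmas are collected in the Appendix.

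We write $\lg$ for $\log_2$, $l(\beta)$ for the length of a binary word $\beta$, $\lambda$ for the empty word, and $u\preceq v$ if $u$ is a prefix of $v$. The dyadic interval $[0.\beta,\,0.\beta+2^{-l(\beta)})$ is denoted by $[\beta]$.

\section{AEDS and Two Classes of Forward Codes}
Let $\cS$ be an alphabet of size $M$, $2\le M<\infty$. Except in Section \ref{sec-markov}, the source $S^n=S_1\cdots S_n$ is i.i.d.~with probabilities $p(s)>0$, largest probability $p_1$, and entropy $H(p)$.

\subsection{AEDS}
An AEDS \cite{YI} has a state set $\cX=\{\alpha_1,\dots,\alpha_N\}$ and, for each $\hat x\in\cX$, functions $E_{\hat x}:\cS\to\{0,1\}^*$ and $F^-_{\hat x}:\cS\to\cX$. The encoder reads the data from its last symbol to its first. On reading $s$ in state $\hat x$, it places $E_{\hat x}(s)$ in front of its output and moves to $F^-_{\hat x}(s)$.

For each $x\in\cX$, the words $E_{\hat x}(s)$ of the pairs $(\hat x,s)$ with $F^-_{\hat x}(s)=x$ must be distinct and form a prefix-free set. A decoder in state $x$ can therefore read one word and recover $(\hat x,s)$. Starting from the final state of the encoder, it produces the data in forward order.

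For a stationary distribution $Q$ of the states, the average code length is
\begin{align}
L=\sum_{\hat x\in\cX}\sum_{s\in\cS}Q(\hat x)p(s)\,l(E_{\hat x}(s)). \label{eq-L}
\end{align}
If the state chain is irreducible, periodic or not, $L$ is the limit of the expected length per symbol. Otherwise $L$ is a mean over closed irreducible classes, and keeping only the best class does not increase it. Let $\LA_N$ be the infimum of $L$ over irreducible AEDSs with at most $N$ states.

\subsection{Arithmetic codes with $N$ ranges}
Suppose that an arithmetic code keeps the width of its interval as an integer that is brought into $[N,2N)$ by binary shifts. The true width then lies in
\begin{align}
\cG_N=\{x2^j \mid x,j\in\mathbb Z,\ N\le x<2N\}=\{x2^j\mid x,j\in\mathbb Z,\ 1\le x\le 2N\}.
\end{align}
We call $A:\cS^*\to\cG_N$ an {\em arithmetic code with $N$ ranges} if
\begin{align}
\sum_{s\in\cS}A(ws)\le A(w)\quad\text{for all } w\in\cS^*. \label{eq-A}
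\end{align}
The number of shifts made on input $w$ is $-\lg A(w)+O(1)$, so we define
\begin{align}
\LC_N=\inf_A\ \liminf_{n\to\infty}\frac1n\,\Ex[-\lg A(S^n)].
\end{align}
This definition favors the arithmetic code. The rule for dividing an interval may depend on the whole past, and nothing is charged for storing the position of the interval or for propagating carries.

\subsection{Codes with $k$-bit decoding delay}
Let $k\ge1$, and let $f:\cS^*\to\{0,1\}^*$ satisfy $f(\lambda)=\lambda$ and $f(w)\preceq f(ws)$. The set of $k$-bit words that can follow $f(w)$ is
\begin{align}
\mathcal P(w)=\{c\in\{0,1\}^k\mid f(w)c\preceq f(wv)\text{ for some }v\in\cS^*\}.
\end{align}
We say that $f$ has {\em $k$-bit decoding delay} if every $\mathcal P(w)$ is nonempty and
\begin{align}
c\in\mathcal P(w),\ \ f(w)c\preceq f(w')\quad\Longrightarrow\quad w\preceq w'. \label{eq-delay}
\end{align}
This is the decodability condition of \cite{HI1,HI2}, without the requirement of finitely many code tables. It covers the binary AIFV code \cite{YTH} for $k=2$ and its extensions with $k$-bit delay \cite{HYH,SKM}. Let $\LD_k$ be the infimum of $\liminf_n\Ex[l(f(S^n))]/n$ over such $f$.

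Following the interval descriptions of sequential codes in \cite{SMFZ,SKM}, put $I(w)=\bigcup_{c\in\mathcal P(w)}[f(w)c]$.

\begin{lemma}\label{lm-delay}
If $f$ has $k$-bit decoding delay, the sets $I(ws)$, $s\in\cS$, are disjoint subsets of $I(w)$. Their measures
\begin{align}
A(w)=|\mathcal P(w)|\,2^{-k-l(f(w))} \label{eq-Af}
\end{align}
form an arithmetic code with $2^{k-1}$ ranges, and $\LC_{2^{k-1}}\le\LD_k$.
\end{lemma}
Lemma \ref{lm-delay} is proved in Appendix \ref{app-lemmas}.

\section{AEDS Based on a Stationary Forest}
\subsection{Construction}
Let
\begin{align}
\Delta_N=\Big\{Q=(Q_1,\dots,Q_N)\ \Big|\ Q_1\ge\cdots\ge Q_N\ge Q_1/2,\ \textstyle\sum_iQ_i=1\Big\}.
\end{align}
For $Q\in\Delta_N$ we build a forest as follows.

\vspace{0.2cm}
\noindent{\bf Forest procedure}
\begin{enumerate}
\item Make a leaf $(s,i)$ of weight $p(s)Q_i$ for each $s\in\cS$ and $1\le i\le N$.
\item Join the two lightest trees under a new root, and repeat until $N$ trees remain.
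\item Number the trees in nonincreasing order of weight. Let $\Phi(Q)$ be the list of their weights.
\end{enumerate}
The list $\Phi(Q)$ does not depend on how ties are broken.

\begin{lemma}\label{lm-fix}
For every $p$ and $N$, there is $Q\in\Delta_N$ with $\Phi(Q)=Q$.
\end{lemma}

We call the forest of such a $Q$ a {\em stationary forest}. It defines an AEDS: if the leaf $(s,i)$ is in tree $j$, then $F^-_{\alpha_i}(s)=\alpha_j$, and $E_{\alpha_i}(s)$ is the path from the root to this leaf. The equation $\Phi(Q)=Q$ says exactly that $Q(\alpha_i)=Q_i$ is stationary. We denote the value of \eqref{eq-L} by $L(Q)$. It equals the total weight of the internal nodes.

For example, take $p=(7,3,3,3,2,2)/20$ from \cite{YI}, $N=2$, and $Q=(10,7)/17$. In units of $1/340$, the procedure creates nodes of weights
\[
28,\ 40,\ 42,\ 49,\ 60,\ 70,\ 91,\ 109,\ 140,\ 200.
\]
The last two are the roots, so the forest is stationary. The resulting AEDS is shown in Table \ref{tab}. It has $L(Q)=829/340\approx2.4382$, and $H(p)\approx2.4261$. The Huffman code has length $2.5$, and the 2-state and 5-state AEDSs of \cite{YI} have lengths about $2.456$ and $2.446$.

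\begin{table}[t]
\centering
\caption{Codeword and next state of a 2-state AEDS based on a stationary forest}\label{tab}
\begin{tabular}{c||c|c|c|c|c|c}
$p(s)$&0.35&0.15&0.15&0.15&0.1&0.1\\\hline
$\hat x=\alpha_1$&$0,\alpha_2$&$110,\alpha_1$&$111,\alpha_1$&$10,\alpha_2$&$110,\alpha_2$&$111,\alpha_2$\\
$\hat x=\alpha_2$&$01,\alpha_1$&$000,\alpha_1$&$001,\alpha_1$&$100,\alpha_1$&$1010,\alpha_1$&$1011,\alpha_1$
\end{tabular}
\end{table}

\begin{remark}
Two earlier ideas are close to this construction. Dub\'e and Yokoo \cite{DY} repeatedly rearrange a tANS table according to its stationary distribution. In \cite[Remark 2]{YI}, the code tree of each state is replaced by a Huffman tree while the transitions stay fixed. Here a single run of Huffman's algorithm chooses both the transitions and the codewords.
\end{remark}

\subsection{Comparison with forward codes}
For a list $W=(w_1,\dots,w_r)$ of positive weights and a Kraft budget $X>0$, define
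\begin{align}
C(W,X)=\min\Big\{\sum_iw_id_i\ \Big|\ d_i\in\mathbb Z,\ \sum_i2^{-d_i}\le X\Big\}. \label{eq-C}
\end{align}
Negative $d_i$ are allowed, and the minimum exists because $d_i\ge-\lg X$. The next lemma says that, as long as more than $N$ weights remain, Huffman's step is correct for all budgets in $\cG_N$ at once. The backward encoder can thus make these steps without knowing which range a forward encoder would have reached.

\begin{lemma}\label{lm-huff}
Let $W$ have more than $N$ entries, and let $W'$ be obtained by replacing its two smallest entries $a,b$ with $a+b$. Then
\begin{align}
C(W,X)=a+b+C(W',X)\quad\text{for every }X\in\cG_N.
\end{align}
\end{lemma}

\begin{theorem}\label{th-main}
Let $Q\in\Delta_N$ satisfy $\Phi(Q)=Q$. Then every arithmetic code $A$ with $N$ ranges satisfies
\begin{align}
\Ex\left[\lg\frac{A(\lambda)}{A(S^n)}\right]>nL(Q)-1\quad\text{for all }n. \label{eq-finite}
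\end{align}
Consequently, for every i.i.d.~source and all $N,k\ge1$,
\begin{align}
\LA_N\le L(Q)\le\LC_N,\qquad \LA_{2^{k-1}}\le\LD_k. \label{eq-dom}
\end{align}
\end{theorem}
Lemmas \ref{lm-fix} and \ref{lm-huff} are proved in Appendix \ref{app-lemmas}, and Theorem \ref{th-main} in Appendix \ref{app-main}.

For $k=1$, \eqref{eq-dom} is the optimality of the Huffman code proved in \cite{HI1}. For larger $k$ it gives the following.

\begin{corollary}
For every i.i.d.~source, some AEDS with at most two states has an average code length no larger than that of the optimal binary AIFV code. The same holds for $2^{m-1}$ states and the optimal AIFV-$m$ code of \cite{HYH}.
\end{corollary}

\subsection{Markov sources}\label{sec-markov}
With one forest for each context, the comparison extends to sources with memory. The definitions of $\LC_N$ and $\LD_k$, and Lemma \ref{lm-delay}, apply without change.

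\begin{theorem}\label{th-markov}
For a stationary first-order Markov source with positive transition probabilities, there is an AEDS with at most $NM$ states whose limiting expected length per symbol is at most $\LC_N$. For $N=2^{k-1}$, it is also at most $\LD_k$.
\end{theorem}
Theorem \ref{th-markov} is proved in Appendix \ref{app-main}.

\section{Bounds on the Average Code Length}
\subsection{An upper bound independent of the alphabet size}
By Theorem \ref{th-main}, we can bound $\LA_N$ by rounding numbers to $\cG_N$, without estimating any stationary distribution. Define
\begin{align}
\sigma_N=\max_{1\le y\le1+1/N}\Big[\lg y-N(y-1)\lg\Big(1+\frac1N\Big)\Big]\le\frac{\lg e}{8N^2}. \label{eq-sigma}
\end{align}
The inequality is the usual error bound for linear interpolation.

\begin{theorem}\label{th-gal}
For every i.i.d.~source and every $N\ge1$,
\begin{align}
\LA_N\le\LC_N\le H(p)+p_1\lg\Big(1+\frac1N\Big)+\sigma_N.
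\end{align}
\end{theorem}
The proof is given in Appendix \ref{app-gal}. Since $\sigma_1=\lg\lg e+1-\lg e\approx0.08607$, the case $N=1$ is Gallager's bound for the Huffman code \cite{Gallager}. When $p_1\le1/N$, the redundancy is below $1.63/N^2$ however large $M$ is. For comparison, the bound of \cite{Kosolobov} for a tANS with matched probabilities is $(M/N)\lg e$.

\subsection{Uniform sources on which the AEDS is much better}

\begin{theorem}\label{th-gap}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $k\ge1$, some uniform source satisfies
\begin{align}
\LA_{2^{k-1}}-H(p)\le4^{-k},\qquad \LD_k-H(p)\ge c\,2^{-4k/3}.
\end{align}
\item[(b)] For every sufficiently large $N$, some uniform source satisfies
\begin{align}
\LA_N-H(p)\le2^{3-N},\qquad\LC_N-H(p)\ge c\,N^{-4}.
\end{align}
\end{enumerate}
\end{theorem}
Theorem \ref{th-gap} is proved in Appendix \ref{app-gap}. The alphabet sizes depend on $k$ and $N$. Part (b) uses a separate construction of period two.

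\section{Performance of the Optimal AEDS for Large Alphabets}
Consider a sequence of sources $p^{(m)}$, $m=1,2,\dots$, and let $\imath_m=-\lg p^{(m)}(S)$, where $S$ has distribution $p^{(m)}$. We call the sequence
\begin{itemize}
\item {\em equidistributed} if $\imath_m \bmod 1$ converges in distribution to the uniform distribution, and
\item {\em spread} if $\sup_t\Pr\{t\le\imath_m<t+1\}\to0$.
\end{itemize}
For instance, the $m$-th extensions of a source $p$ have both properties if some $\lg(p(s)/p(s'))$ is irrational. The first follows from $|\sum_sp(s)e^{2\pi ih\lg p(s)}|<1$ for all integers $h\ne0$, and the second from the central limit theorem.

We also compare the AEDS with all finite-state encoders. Such an encoder has an output function and a next-state function, as an AEDS does. It is only required to be information lossless \cite{ZL}: an input of known length is determined by the output and the initial and final states. Let $\LF_N$ be the infimum of \eqref{eq-L} over irreducible encoders of this kind with at most $N$ states.

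Let $J(0)=0$ and
\begin{align}
J(g)=g\lg\frac{2^g-1}{g\ln2}-\frac{g^2}2=g\lg\frac{\sinh(g\ln2/2)}{g\ln2/2},\quad g>0. \label{eq-J}
\end{align}
The function $\ln(\sinh y/y)$ is positive, increasing and convex for $y>0$. Hence $J$ is strictly convex, and $J(g+g')>J(g)+J(g')$ for $g,g'>0$. Using the distribution $Q^*_i=\lg\frac{N+i}{N+i-1}$ that arises for the tANS \cite{YD,YI}, define
\begin{align}
\rho_N&=\sum_{i=1}^NJ(Q^*_i)=H(Q^*)-\lg N+\lg\lg e-\frac12, \label{eq-rho}\\
\tau_N&=NJ(1/N).
\end{align}
The second equality in \eqref{eq-rho} is verified in Appendix \ref{app-large}.

\begin{theorem}\label{th-large}
Fix $N,k\ge1$, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] For an equidistributed sequence of sources,
\begin{align}
\LA_N-H(p^{(m)})\to\rho_N,\qquad\LC_N-H(p^{(m)})\to\rho_N.
\end{align}
\item[(b)] If the sequence is also spread, then
\begin{align}
\LD_k-H(p^{(m)})\to\rho_{2^{k-1}},\qquad\LF_N-H(p^{(m)})\to\tau_N.
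\end{align}
\end{enumerate}
\end{theorem}
Theorem \ref{th-large} is proved in Appendix \ref{app-large}. By (a) and \eqref{eq-dom}, stationary forests are optimal among all $N$-state AEDSs in this limit.

The value $\rho_1\approx0.02877$ agrees with the known typical redundancy of the Huffman code on large alphabets \cite{NK}. Further values are $\rho_2\approx0.00784$ and $\rho_4\approx0.00201$. From $J(g)\sim g^3\ln2/24$ as $g\to0$, we obtain
\begin{align}
\rho_N\sim\frac{(\lg e)^2}{64N^2},\qquad\tau_N\sim\frac{\ln2}{24N^2}\qquad(N\to\infty).
\end{align}

\begin{corollary}\label{cor-tight}
The least $N'$ such that $\LA_{N'}\le\LC_N$ for every i.i.d.~source is $N$. The least $N'$ such that $\LA_{N'}\le\LD_k$ for every i.i.d.~source is $2^{k-1}$.
\end{corollary}
\begin{proof}
When $N$ increases by one, the entry $\lg\frac{N+1}N$ of $Q^*$ splits into $\lg\frac{2N+1}{2N}$ and $\lg\frac{2N+2}{2N+1}$, and the other entries remain. Hence $\rho_N$ is strictly decreasing. Now apply Theorems \ref{th-main} and \ref{th-large}.
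\end{proof}

\begin{remark}
For one state, McMillan's theorem \cite{McMillan} says that the prefix condition costs nothing. Its analogue for the AEDS fails for every $N\ge2$, because strict convexity of $J$ gives $\tau_N<\rho_N$. The difference is modest for the sources of Theorem \ref{th-large}(b): $\tau_2\approx0.00721$, and $\rho_N/\tau_N\to3/(8\ln^32)\approx1.126$.
\end{remark}

\section{Concluding Remarks}
For i.i.d.~sources, we determined exactly how many states a backward encoder of AEDS type needs in order to match two classes of forward codes on every source. It needs $N$ states for arithmetic codes with $N$ ranges, and $2^{k-1}$ states for codes with $k$-bit delay. The comparison also gave an $N$-state Gallager bound and the optimal limiting redundancy for equidistributed large alphabets.

The table of the AEDS has $NM$ entries. A stationary forest can be found by a finite search, and for $N=2$ by locating a zero of a continuous piecewise linear function of one variable. We do not give a polynomial-time algorithm for general $N$. Nor do we claim that a stationary forest is optimal among all AEDSs for each individual source.

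\appendix
\subsection{Proofs of Lemmas \ref{lm-delay}--\ref{lm-huff}}\label{app-lemmas}

{\em Lemma \ref{lm-delay}.} Let $c\in\mathcal P(ws)$. The first $l(f(w))+k$ bits of $f(ws)c$ have the form $f(w)c'$ with $c'\in\mathcal P(w)$. Thus $I(ws)\subset I(w)$.

Suppose that $[f(ws)c]$ and $[f(ws')c']$ meet, where $c\in\mathcal P(ws)$ and $c'\in\mathcal P(ws')$. By symmetry we may assume $f(ws)c\preceq f(ws')c'\preceq f(ws'v)$ for some $v$. Then \eqref{eq-delay} gives $s=s'$. This proves disjointness and \eqref{eq-A}. Finally, $1\le|\mathcal P(w)|\le2^k$ gives $A(w)\in\cG_{2^{k-1}}$ and $-\lg A(w)\le l(f(w))+k$.

\vspace{0.2cm}
{\em Lemma \ref{lm-fix}.} The map $\Phi$ is continuous because it is composed of sortings and additions. The set $\Delta_N$ is nonempty, compact and convex. By Brouwer's theorem, it suffices to prove $\Phi(\Delta_N)\subset\Delta_N$, that is, that no root is more than twice as heavy as another.

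At the start, at least $N$ leaves weigh at least half as much as the heaviest leaf. The $N$-th largest weight never decreases during the procedure. Hence every root weighs at least half as much as any leaf.

A root that is not a leaf was made from the two smallest weights $a\le b$ present at some step. All weights after that step are at least $b\ge(a+b)/2$. This proves the claim.

\vspace{0.2cm}
{\em Lemma \ref{lm-huff}.} Doubling $X$ decreases both $C(W,X)$ and $C(W',X)$ by the total weight. So we may assume that $X$ is an integer in $[N,2N)$.

Take an optimal $(d_i)$ for $W$, and let $D=\max_id_i$. Suppose that $D$ is attained only once.
\begin{itemize}
\item If $D\le0$, at least $N$ other entries have $d_i\le-1$. The Kraft sum then exceeds $2N>X$, which is impossible.
\item If $D\ge1$, the Kraft sum is an odd multiple of $2^{-D}$, while $X$ is an even multiple. The depth $D$ can then be replaced by $D-1$, which contradicts optimality.
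\end{itemize}
Thus $D$ is attained at least twice. After permuting the depths without increasing the cost, both $a$ and $b$ have depth $D$. Giving $a+b$ depth $D-1$ preserves the Kraft sum and lowers the cost by $a+b$. This proves ``$\ge$''. Splitting the entry $a+b$ in an optimal solution for $W'$ proves ``$\le$''.

\subsection{Proofs of Theorems \ref{th-main} and \ref{th-markov}}\label{app-main}

{\em Theorem \ref{th-main}.} Put $V(X)=C(Q,X)$. Gibbs' inequality and the choice $d_i=\lceil-\lg(XQ_i)\rceil$ give
\begin{align}
H(Q)-\lg X\le V(X)<H(Q)-\lg X+1. \label{eq-V}
\end{align}
Let $W$ be the list of all weights $p(s)Q_i$. Apply Lemma \ref{lm-huff} at each step of the forest procedure. Since $\Phi(Q)=Q$, we obtain
\begin{align}
C(W,X)=L(Q)+V(X)\quad\text{for all }X\in\cG_N. \label{eq-eig}
\end{align}

Fix $w\in\cS^*$. For each $s$, choose depths $d_{s,1},\dots,d_{s,N}$ that attain $V(A(ws))$. By \eqref{eq-A}, these $NM$ depths together are feasible for $W$ with budget $A(w)$. Therefore
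\begin{align}
\sum_sp(s)V(A(ws))\ge C(W,A(w))=L(Q)+V(A(w)). \label{eq-drift}
\end{align}
Induction gives $\Ex[V(A(S^n))]\ge nL(Q)+V(A(\lambda))$, and \eqref{eq-V} turns this into \eqref{eq-finite}. Dividing by $n$ gives $L(Q)\le\LC_N$. The rest of \eqref{eq-dom} follows from Lemmas \ref{lm-delay} and \ref{lm-fix}.

\vspace{0.2cm}
{\em Theorem \ref{th-markov}.} Let $p(s'|s)$ be the transition probabilities and $\pi$ the stationary distribution. Given $Q^{s}\in\Delta_N$ for every $s$, build forest $s$ from the leaves $(s',i)$ with weights $p(s'|s)Q^{s'}_i$. The proof of Lemma \ref{lm-fix} shows that its list of root weights lies in $\Delta_N$. By Brouwer's theorem on $\Delta_N^M$, we can choose the $Q^s$ so that this list equals $Q^s$ for every $s$. Let $L_s$ be the total weight of the internal nodes of forest $s$.

Define an AEDS with states $(s',i)$. On reading $s$ in state $(s',i)$, the encoder outputs the path of the leaf $(s',i)$ in forest $s$. It moves to $(s,j)$, where $j$ is the tree containing that leaf. Since the encoder reads backward, $s$ follows $s'$ with probability $\pi(s)p(s'|s)/\pi(s')$.

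Under the state distribution $\pi(s')Q_i^{s'}$, this transition therefore has probability $\pi(s)p(s'|s)Q^{s'}_i$. Summing over the leaves of tree $j$ gives $\pi(s)Q^s_j$. Hence this distribution is stationary, and the average code length is $\sum_s\pi(s)L_s$. The best closed class does at least as well.

With $V_s(X)=C(Q^s,X)$, the argument for \eqref{eq-drift} gives
\[
\sum_{s'}p(s'|s)V_{s'}(A(ws'))\ge L_s+V_s(A(w))
\]
for every $w$ that ends in $s$. Taking expectations, summing over time, and using \eqref{eq-V}, we obtain $\sum_s\pi(s)L_s\le\LC_N$. Lemma \ref{lm-delay} gives the last assertion.

\subsection{Proof of Theorem \ref{th-gal}}\label{app-gal}
Fix $X\in\cG_N$. For each $s$, let $a_s\le p(s)X<b_s$ be consecutive points of $\cG_N$, so that $b_s/a_s\le1+1/N$. On the polytope
\[
\Big\{\theta\in[0,1]^{\cS}\ \Big|\ \sum_s\big((1-\theta_s)a_s+\theta_sb_s\big)=X\Big\},
\]
consider the affine function
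\[
R(\theta)=\sum_sp(s)\big[\lg(p(s)X)-(1-\theta_s)\lg a_s-\theta_s\lg b_s\big].
\]
The polytope contains the point with $(1-\theta_s)a_s+\theta_sb_s=p(s)X$ for all $s$. There each bracket is the gap between $\lg$ and its chord over $[a_s,b_s]$. By concavity and \eqref{eq-sigma}, this gap is at most $\sigma_N$.

Hence $R\le\sigma_N$ at some vertex. A vertex has at most one fractional coordinate. Setting that coordinate to $0$ increases $R$ by at most $p_1\lg(1+1/N)$. We obtain $n_s\in\{a_s,b_s\}$ with $\sum_sn_s\le X$ and
\[
\sum_sp(s)\lg\frac X{n_s}\le H(p)+\sigma_N+p_1\lg\Big(1+\frac1N\Big).
\]
Using this division at every step defines an arithmetic code with $N$ ranges that meets the bound. Theorem \ref{th-main} completes the proof.

\subsection{Proof of Theorem \ref{th-gap}}\label{app-gap}
Here $c_1,c_2,\dots$ are positive absolute constants, and $\|z\|$ is the distance from $z$ to the nearest integer. We use the function
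\begin{align}
\varphi(u)=(u-1)\lg e-\lg u\ge c_1\min\{|u-1|,(u-1)^2\},\quad u>0. \label{eq-phi}
\end{align}
For a uniform source and an arithmetic code $A$, put $y(w)=A(w)/M$ and $U_s=A(ws)/y(w)$. Let $U=U_S$ for a uniform symbol $S$. Then $\Ex U\le1$, and the redundancy at $w$ is
\begin{align}
r(w)=-\Ex\lg U=\Ex\varphi(U)+(1-\Ex U)\lg e. \label{eq-r}
\end{align}
The redundancies add up to
\begin{align}
\Ex\left[\lg\frac{A(\lambda)}{A(S^n)}\right]=n\lg M+\sum_{t=0}^{n-1}\Ex[r(S^t)]. \label{eq-sumr}
\end{align}

{\em Part (a).} Set
\[
h=\lceil k/3\rceil+6,\qquad\xi=2^{-h},\qquad\kappa=3h-6\ge k,\qquad M=2^{5h}(1+\xi).
\]
By Theorem \ref{th-gal}, the redundancy with $2^{k-1}$ states is at most $(2^{1-k}/M+4^{-k}/2)\lg e\le4^{-k}$.

Now take a code $f$ with $k$-bit delay, and let $A$ be given by \eqref{eq-Af}. Call $w$ {\em rigid} if there is a power of two $B$ such that $a=B/y(w)$ and $b=2^\kappa/a$ satisfy
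\[
\xi^{-2}/8\le a\le\xi^{-2},\qquad\|a\|\ge1/200,\qquad\|b\|\ge1/200.
\]
Note that then $b\le1/\xi$.

We first show that a rigid $w$ has $r(w)\ge c_2\xi^4$. The set $I(w)$ consists of dyadic intervals of length $2^{-k-l(f(w))}\ge2^{-k}My(w)\ge B$. It therefore splits into $M/a$ dyadic cells of length $B$.

Call $s$ {\em wide} if $2^{-l(f(ws))}>B$. For wide $s$, \eqref{eq-Af} shows that $bU_s=2^\kappa A(ws)/B$ is an integer. Hence
\begin{align}
|U_s-1|\ge\|b\|/b\ge\xi/200. \label{eq-wide}
\end{align}
If $s$ is not wide, $I(ws)$ lies in a single cell. For a given cell, with sums over the non-wide symbols in it, we have $\sum U_s\le a$ and thus
\[
\|a\|\le\Big(a-\sum U_s\Big)+\sum|U_s-1|.
\]
Sum this over all cells, divide by $M$, and use $U_s\le1+|U_s-1|$ for wide $s$. This gives
\[
\frac{\xi^2}{200}\le\frac{\|a\|}a\le(1-\Ex U)+\Pr\{S\text{ is wide}\}+\Ex|U-1|\le c_3\Big(\frac{r(w)}{\xi^2}+\sqrt{r(w)}\Big).
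\]
The last step uses \eqref{eq-phi}, \eqref{eq-r}, \eqref{eq-wide} and the Cauchy--Schwarz inequality. Therefore $r(w)\ge c_2\xi^4$.

Next, let $w$ be arbitrary. Choose a power of two $B_0$ with $a_0=B_0/y(w)\in[\xi^{-2}/4,\xi^{-2}/2)$. For $0\le t\le5$, put $a_t=a_0(1+\xi)^t$ and $b_t=2^\kappa/a_t$. Since $2^\kappa=\xi^{-3}/64$ and $\xi\le2^{-7}$, these numbers satisfy
\[
b_t-b_{t+1}\in[1/40,1/16],\qquad a_{t+2}-2a_{t+1}+a_t=a_t\xi^2\in[1/4,3/4].
\]
By the first relation, at most one $t$ has $\|b_t\|<1/100$. So one of the triples $\{0,1,2\}$ and $\{3,4,5\}$ contains no such $t$. By the second relation, that triple contains a $t$ with $\|a_t\|\ge1/16$. Fix this $t$.

For $v\in\cS^t$, we have $2^{-5ht}B_0/y(wv)=a_t/\Pi$, where $\Pi$ is the product of the $t$ ratios $U$ along the path from $w$ to $wv$. If each of these ratios is within $10^{-4}\xi^2$ of $1$, then $a_t/\Pi$ and $b_t\Pi$ are within $10^{-3}$ of $a_t$ and $b_t$. In that case $wv$ is rigid. Otherwise one ratio has $\varphi(U)\ge c_4\xi^4$.

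Thus, along any six steps from $w$, the values of $r$ and $\varphi(U)$ sum to at least $c_5\xi^4$. At each step the conditional mean of $\varphi(U)$ is at most $r$, by \eqref{eq-r}. Hence any six consecutive terms of the sum in \eqref{eq-sumr} total at least $c_5\xi^4/2$. It follows that $\LD_k-\lg M\ge c_5\xi^4/12\ge c\,2^{-4k/3}$.

\vspace{0.2cm}
{\em Part (b).} Keep the first $N-1$ ones in the binary expansion of $\sqrt2$, and multiply by a power $2^j$ that makes the result an integer. This gives
\[
M=\sum_{i=1}^{N-1}2^{e_i}=(1-\theta)\sqrt2\,2^j,\qquad0<\theta<2^{2-N}.
\]
Divide $\cS$ into groups of sizes $2^{e_i}$. From state $\alpha_N$, a symbol of group $i$ leads to $\alpha_i$, and its codeword is its $e_i$-bit index in the group. From $\alpha_i$, $i<N$, every symbol leads to $\alpha_N$ with a codeword of length $2j+1-e_i$.

The Kraft sum at $\alpha_N$ is $M^2/2^{2j+1}<1$, so these codewords can be chosen prefix-free. Each return to $\alpha_N$ takes two symbols and $2j+1$ bits. The redundancy is therefore $-\lg(1-\theta)\le2^{3-N}$.

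In an arithmetic code with $N$ ranges, $U_s=(1-\theta)\sqrt2\,q$, where $q=2^ix'/x$ with integers $i$ and $N\le x,x'<2N$. If $1/2\le U_s\le2$, then $i\ge-2$. So $q$ has denominator at most $8N$, and $|2q^2-1|\ge(8N)^{-2}$. For large $N$ we conclude that $|U_s-1|\ge c_6N^{-2}$ in all cases. Now \eqref{eq-phi}--\eqref{eq-sumr} give the lower bound.

\subsection{Proof of Theorem \ref{th-large}}\label{app-large}
We write $p$ for $p^{(m)}$ and continue to use $\varphi$ from \eqref{eq-phi}.

A {\em grid} is a nonempty set $\cG\subset(0,\infty)$ with $2\cG=\cG$ and finitely many points in $[1,2)$. Its gaps are the numbers $\lg(b/a)$ for consecutive points $a<b$ with $a\in[1,2)$. They sum to $1$. Let $\rho(\cG)$ be the sum of $J$ over the gaps, so that $\rho(\cG_N)=\rho_N$.

For $y>0$, let $\nu_\cG(y)$ be the point $x\in\cG$ that minimizes $\varphi(x/y)$, the smaller one in a tie. Let $\psi_\cG(y)$ be the minimum value.

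\begin{lemma}\label{lm-grid}
With $y=2^z$,
\begin{align}
\int_0^1\frac{\nu_\cG(y)}y\,dz=1,\qquad\int_0^1\lg\frac y{\nu_\cG(y)}\,dz=\int_0^1\psi_\cG(y)\,dz=\rho(\cG).
\end{align}
\end{lemma}
\begin{proof}
Let $a<b$ be consecutive points, $g=\lg(b/a)$, and $T=(b-a)/\ln(b/a)$. The minimizer is $a$ for $a\le y\le T$ and $b$ for $T<y\le b$. Over this gap, the first integrand contributes $(b-a)\lg e/T=g$. The second contributes
\[
\tfrac12\lg^2(T/a)-\tfrac12\lg^2(b/T)=g\lg(T/a)-g^2/2=J(g).
\]
Sum over the gaps and use periodicity in $z$. The third integral follows from the first two and the definition of $\varphi$.
\end{proof}

\begin{lemma}\label{lm-low}
For an equidistributed sequence, there are $\epsilon_m\to0$ with the following property. Let $\cG$ be any grid, and let $Y\in\cG$ and $Z>0$ be finite-valued random variables with $Z$ independent of $S$. If $U=Y/(Zp(S))$ satisfies $\Ex U\le1$, then
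\begin{align}
-\Ex\lg U\ge\rho(\cG)-\epsilon_m.
\end{align}
\end{lemma}
\begin{proof}
We have $-\Ex\lg U\ge\Ex\varphi(U)\ge\Ex\psi_\cG(Zp(S))$. For any $\zeta>0$, the function $z\mapsto\psi_\cG(\zeta2^z)$ is a minimum of translates of the 1-periodic Lipschitz function $\psi_{\cG_1}(2^z)$. All these functions thus share one bound and one Lipschitz constant. Convergence in distribution on the circle is uniform over such a family. Now condition on $Z$ and use Lemma \ref{lm-grid}.
\end{proof}

\subsubsection{Lower bound for the AEDS}
Take an irreducible AEDS with stationary distribution $(Q_i)$. Since $\rho_N$ is decreasing, as computed in the proof of Corollary \ref{cor-tight}, we may assume that it has exactly $N$ states. For $0\le t<1$, put
\[
d_i=-\lfloor\lg Q_i+t\rfloor,\qquad K(t)=\sum_i2^{-d_i}.
\]
For a stationary transition from $\alpha_i$ to $\alpha_j$ with symbol $S$ and codeword length $l$, set
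\[
U=\frac{2^{-l-d_j}}{K(t)\,Q_i\,p(S)}.
\]
Kraft's inequality at each $\alpha_j$ gives $\Ex U\le1$. Lemma \ref{lm-low} with $\cG=\cG_1$ therefore gives
\[
L+\sum_jQ_jd_j+\lg K(t)-H(Q)-H(p)\ge\rho_1-\epsilon_m.
\]
The mean of $d_j$ over $t$ is $-\lg Q_j$. Integrating over $t$, we obtain
\begin{align}
L-H(p)\ge\rho_1-\epsilon_m-\int_0^1\lg K(t)\,dt. \label{eq-low1}
\end{align}

Let $\delta_i=2^{\lfloor\lg Q_i\rfloor}$. The $i$-th term of $K(t)$ jumps from $\delta_i$ to $2\delta_i$ at $t=1-\lg(Q_i/\delta_i)$. Number the states in the order of these times, and put
\[
X_0=\sum_i\delta_i,\qquad X_i=X_{i-1}+\delta_i,\qquad g_i=\lg(X_i/X_{i-1}).
\]
Then $\sum_ig_i=1$, and Gibbs' inequality gives
\begin{align}
\int_0^1\lg K(t)\,dt&=\lg X_0+\sum_ig_i\lg\frac{Q_i}{\delta_i}\nonumber\\
&\le\lg X_0+\sum_ig_i\lg\frac{g_i}{\delta_i}=\rho_1-\sum_iJ(g_i). \label{eq-low2}
\end{align}
The last equality follows from $\rho_1=\lg\lg e-1/2$ and the identities
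\[
\delta_i=X_{i-1}(2^{g_i}-1),\qquad\sum_ig_i\lg X_{i-1}=\lg X_0+\frac{1-\sum_ig_i^2}2.
\]
When all $\delta_i$ are equal, that equality is \eqref{eq-rho}.

It remains to prove $\sum_iJ(g_i)\ge\rho_N$. This is clear for $N=1$, so let $N\ge2$. Extend $(\delta_i)$ to all $i\in\mathbb Z$ by $\delta_{i+N}=2\delta_i$. Then $X_i=\sum_{h\le i}\delta_h$, the sequence $(g_i)$ has period $N$, and every power of two occurs exactly $N$ times among the $\delta_i$.

If $\delta_i>\delta_{i+1}$, exchange these two terms, and also all their translates by multiples of $N$. In each period only $g_i$ and $g_{i+1}$ change, and their sum is preserved. They become
\[
\lg\Big(1+\frac{\delta_{i+1}}{X_{i-1}}\Big)\quad\text{and}\quad\lg\Big(1+\frac{\delta_i}{X_{i-1}+\delta_{i+1}}\Big),
\]
both smaller than the old $g_i$. By convexity, the sum of $J$ over a period does not increase.

The number of pairs $h<h'$ with $\delta_h>\delta_{h'}$, counted modulo translation by $N$, is finite, and each exchange reduces it by one. So the process ends with a nondecreasing sequence. Its partial sums are the points of $\cG_N$, and its sum of $J$ is $\rho_N$. Combining this with \eqref{eq-low1} and \eqref{eq-low2} gives
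\begin{align}
\LA_N-H(p)\ge\rho_N-\epsilon_m.
\end{align}
By Theorem \ref{th-main}, this also gives the required lower bounds for $\LC_N$ and $\LD_k$.

\subsubsection{Lower bound for finite-state encoders}
We use the Kraft matrix of \cite{Merhav}. Its entry $K_{ij}$ is the sum of $2^{-l}$ over the transitions from state $i$ to state $j$. Losslessness bounds each entry of $K^n$ by $1+nl_{\max}$, where $l_{\max}$ is the longest codeword length. So the spectral radius is at most $1$, and the Perron--Frobenius theorem gives a positive vector $v$ with $Kv\le v$.

For a stationary transition from $i$ to $j$, let $U=2^{-l}v_j/(v_ip(S))$. Then $\Ex U\le1$ and $-\Ex\lg U=L-H(p)$. The grid $\cG=\{v_j2^h\mid h\in\mathbb Z\}$, with $j$ ranging over the states, has at most $N$ gaps. By convexity, $\rho(\cG)\ge NJ(1/N)$. Lemma \ref{lm-low} gives $\LF_N-H(p)\ge\tau_N-\epsilon_m$.

\subsubsection{Upper bounds in (a)}
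Fix a grid $\cG$ and $0<\eta\le1/4$. For $X\in\cG$, put $n_s(X)=\nu_\cG((1-2\eta)Xp(s))$. The integrands in Lemma \ref{lm-grid} are bounded, periodic and piecewise continuous. Equidistribution therefore gives
\begin{align}
\sum_s\frac{n_s(X)}X\to1-2\eta,\qquad\sum_sp(s)\lg\frac X{n_s(X)}-H(p)\to\rho(\cG)-\lg(1-2\eta). \label{eq-up}
\end{align}
The convergence is uniform in $X$, because $\cG$ is finite up to doubling. For $\cG=\cG_N$ and large $m$, the rule $A(ws)=n_s(A(w))$ defines an arithmetic code with $N$ ranges. Letting $m\to\infty$ and then $\eta\to0$, and using Theorem \ref{th-main}, we obtain (a).

\subsubsection{Upper bounds in (b)}
Suppose that the points $\gamma_1,\dots,\gamma_r$ of $\cG$ in $(1/2,1]$ are multiples of $2^{-k}$. Write
\[
n_s(\gamma_i)=\gamma_{j(i,s)}2^{-l(i,s)}.
\]
Then $1/8\le2^{-l(i,s)}/p(s)\le4$. For large $m$, all $l(i,s)\ge k$ and $\sum_sn_s(\gamma_i)\le(1-\eta)\gamma_i$. We construct a forward encoder with states $1,\dots,r$, next states $j(i,s)$, and codeword lengths $l(i,s)$.

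Fix $i$, and treat the symbols in nondecreasing order of $l(i,s)$. For a symbol $s$ with $l(i,s)=l$, choose a word $\beta$ of length $l$ such that $[\beta]$ lies in $[0,\gamma_i)$ and meets no interval reserved earlier. Take $\beta$ as the codeword, and reserve the left part of $[\beta]$ of length $n_s(\gamma_i)$.

To see that $\beta$ exists, divide $[0,\gamma_i)$ into dyadic cells of length $2^{-l}$. An earlier symbol with length $l'\le l-k$ reserves a union of whole cells. One with $l-k<l'\le l$ meets cells of total length at most $2^{-l'}$. Symbols of the second kind have their self-information in an interval of length $k+5$. Since the sequence is spread, their values $2^{-l'}$ sum to $o(1)$, uniformly in $l$. The blocked cells thus have total length at most $(1-\eta)\gamma_i+o(1)<\gamma_i$, and a free cell remains.

Start this encoder in any state, and let $f(w)$ be its output. Let $T(w)$ be the left part of $[f(w)]$ of relative length $\gamma_j$, where $j$ is the state reached on $w$. By construction, the $T(ws)$ are disjoint nonempty subsets of $T(w)$. The output and the final state determine $T(w)$, so the encoder is information lossless.

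It also has $k$-bit delay. All codewords have length at least $k$, so $\mathcal P(w)$ is nonempty. If $c\in\mathcal P(w)$, then $[f(w)c]$ contains some $T(wv)$ and hence meets $T(w)$. Since $\gamma_j$ is a multiple of $2^{-k}$, we get $[f(w)c]\subset T(w)$. If moreover $f(w)c\preceq f(w')$, then $T(w')\subset T(w)$, so one of $w,w'$ is a prefix of the other. As $f(w')$ is longer than $f(w)$, we have $w\preceq w'$.

We have $l(i,s)=\lg(\gamma_i/n_s(\gamma_i))+\lg\gamma_{j(i,s)}-\lg\gamma_i$, and the last two terms telescope along any input. By \eqref{eq-up}, the redundancy from any starting state, and hence on any closed class, is at most
\[
\rho(\cG)-\lg(1-2\eta)+o(1).
\]
For $\LD_k$, take $\cG=\cG_{2^{k-1}}$. For $\LF_N$, take $N$ dyadic rationals $\gamma_i$ close to $2^{-(i-1)/N}$, with a fixed $k$ large enough to represent them. Then $\rho(\cG)$ is arbitrarily close to $\tau_N$. Letting $m\to\infty$ and then $\eta\to0$ completes the proof.

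\end{document}
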